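# Stable Recovery from a Union of Affine Subspaces by One Exponential Moment

Claude

*Autonomous unpublished manuscript*

***Abstract*—A theorem of Reeves states that least squares over a finite union of affine subspaces is stable once the number of Gaussian measurements exceeds the largest dimension in the union. This paper gives a short, self-contained proof. It rests on one exponential moment, which pairs the residual with the reciprocal of the error so that the position of each subspace cancels. The proof keeps the original constant and exponent and removes a factor of 2 from the probability bound. The printed statement needs two corrections, and examples show that both are necessary.**

## I. Introduction

Consider estimating a deterministic vector $\mathbf x\in\mathbb R^n$ from the measurements

$$\mathbf y=A\mathbf x+\mathbf w, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1/m)$ entries and $\mathbf w\sim\mathcal N(0,\sigma^2I)$ is independent of $A$. The signal model is a union $\mathcal U=\mathcal V_1\cup\dots\cup\mathcal V_N$ of affine subspaces of dimensions $d_1,\dots,d_N$. It need not contain $\mathbf x$.

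One line of work obtains stability from restricted isometry conditions (e.g. [1], [2]). These require more measurements than noiseless recovery of a fixed signal does. Reeves [3, Theorem 1] gave an explicit tail bound assuming only that $m>d=\max_i d_i$. His proof is a sketch. It refers to Reeves and Donoho [4, Section IV] for exactly sparse signals and appeals to rotational invariance for the extension. I know of no other proof.

As in the analysis of support recovery (e.g. [5]), the task is to show that no subspace produces both a small residual and a large error. The difficulty is that a nearby subspace can easily have a small residual, while a distant one always has a large error. The conventional route would derive the law of the error from Wishart theory, prove separate tail bounds for the error and the residual, and optimize their product over the unknown distance. The proof below needs none of these three steps.

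The contributions are as follows.

- **A bound that does not involve the distance:** Lemma 1 treats every subspace alike, whatever its position and dimension. Its proof consists of rescaling integrals and applying elementary inequalities. The theorem then follows from Jensen's inequality. The only distributional facts assumed are Gaussian linear algebra and the chi-square moment generating function.
- **A corrected and stronger statement:** The squared approximation error in [3] must be divided by $m$, and an extra factor is needed when the subspace nearest to $\mathbf x$ has dimension below $d$. Without either change the statement is false (Section III). With them, it holds with half the stated probability bound.

The theorem and its constants are due to [3], [4]. I have not had access to the text of [4] and rely on the account in [3]. I claim no novelty for the reduction to single subspaces, or for the factorization of $t$ used below, which is read off from the published exponent. The multivariate $t$ density in (7) is classical [6], and [7] derives it from the inverse Wishart law. The second estimate in the proof of Lemma 1 is a Laplace transform counterpart of the beta tail bound in [8].

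## II. Main Result

Let $\hat{\mathbf x}$ be any measurable minimizer of $\|\mathbf y-A\mathbf u\|^2$ over $\mathbf u\in\mathcal U$. Following [3], let $\mathcal L(z)=\log z+1/z-1$, which is an increasing bijection from $[1,\infty)$ to $[0,\infty)$, and put

$$C_{m,d,N}=\frac{m+1}{m-d+1}\left[\mathcal L^{-1}\!\left(\frac{\log N}{m-d}\right)\right]^2,\qquad \Delta(t)=2\mathcal L\!\left(\frac{t}{1+\sqrt{t\mathcal L(t)}}\right).$$

Noise and approximation error enter through

$$\nu=\min_{i}\ \frac{m-d_i}{m-d}\left(\sigma^2+\frac{\operatorname{dist}(\mathbf x,\mathcal V_i)^2}{m}\right). \tag{2}$$

If some subspace nearest to $\mathbf x$ has dimension $d$, and in particular if all the dimensions are equal, this takes the form used in [3]:

$$\nu=\sigma^2+\rho_{\mathcal U}^2(\mathbf x),\qquad\text{where here}\quad \rho_{\mathcal U}^2(\mathbf x)=\operatorname{dist}(\mathbf x,\mathcal U)^2/m. \tag{3}$$

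**Theorem 1 (Stability).** *Let $\mathbf x$ and $\mathcal U$ be arbitrary, with $m>d$ and $\nu>0$. Under the model (1), for every $t>1$,*

$$\mathbb P\left[\frac{\|\hat{\mathbf x}-\mathbf x\|^2}{n}\ge\frac mn\left(\nu\,C_{m,d,N}\,t-\sigma^2\right)\right]\le e^{-\frac{m-d}{2}\Delta(t)}. \tag{4}$$

For the proof, write $q=m-d$ and define the normalized residual and error

$$R(\mathbf u)=\frac{\|\mathbf y-A\mathbf u\|^2}{q},\qquad D(\mathbf u)=\frac{q+1}{m+1}\left(\sigma^2+\frac{\|\mathbf u-\mathbf x\|^2}{m}\right).$$

Recall that $\mathbb E\,e^{-\theta X/2}=(1+\theta)^{-\ell/2}$ when $X\sim\chi^2_\ell$ and $\theta>-1$.

### A. A Single Subspace

**Lemma 1.** *Let $\mathcal V$ be any one of the $\mathcal V_i$, and let $\hat{\mathbf u}$ minimize $R$ over $\mathcal V$. For all $\alpha,\beta\ge0$,*

$$\mathbb E\exp\left\{-\frac q2\left(\alpha R(\hat{\mathbf u})+\frac{\beta}{D(\hat{\mathbf u})}\right)\right\}\le\left(1+\sqrt{\alpha\beta}\right)^{-q}. \tag{5}$$

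*Proof:* Let $p=\dim\mathcal V$, let $\mathbf v$ be the point of $\mathcal V$ nearest to $\mathbf x$, and let the columns of $Q$ be an orthonormal basis of $\mathcal V-\mathbf v$. Put $r=\sigma^2+\|\mathbf x-\mathbf v\|^2/m$, which is positive because $\nu>0$. Since $Q^T(\mathbf x-\mathbf v)=0$, the entries of

$$H=\sqrt m\,AQ\qquad\text{and}\qquad \mathbf g=(\mathbf y-A\mathbf v)/\sqrt r$$

are independent standard Gaussians. For $\mathbf u=\mathbf v+\sqrt{mr}\,Q\mathbf b$ we have $\mathbf y-A\mathbf u=\sqrt r\,(\mathbf g-H\mathbf b)$. The minimizer is therefore almost surely unique, with coordinates $\hat{\mathbf b}=(H^TH)^{-1}H^T\mathbf g$. Writing $X=\|\mathbf g-H\hat{\mathbf b}\|^2$, we get

$$R(\hat{\mathbf u})=\frac{rX}{q},\qquad D(\hat{\mathbf u})=\frac{q+1}{m+1}\,r\,\bigl(1+\|\hat{\mathbf b}\|^2\bigr). \tag{6}$$

Given $H$, the variables $X$ and $\hat{\mathbf b}$ depend on orthogonal components of $\mathbf g$, and $X\sim\chi^2_{m-p}$. This law does not involve $H$, so $X$ is independent of $\hat{\mathbf b}$.

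Suppose that $p\ge1$. Given $H$, we have $\hat{\mathbf b}\sim\mathcal N(0,(H^TH)^{-1})$, so the density of $\hat{\mathbf b}$ is

$$f(\mathbf b)=(2\pi)^{-p/2}\,\mathbb E\left[\sqrt{\det H^TH}\;e^{-\|H\mathbf b\|^2/2}\right]=f(0)\,\bigl(1+\|\mathbf b\|^2\bigr)^{-\frac{m+1}2}. \tag{7}$$

For the second equality, use rotational invariance to put $\mathbf b$ on the first axis. The first column $\mathbf h\in\mathbb R^m$ of $H$ is then integrated against $e^{-(1+\|\mathbf b\|^2)\|\mathbf h\|^2/2}$. Since $\sqrt{\det H^TH}$ is homogeneous of degree one in $\mathbf h$, rescaling $\mathbf h$ gives (7). Rescaling $\mathbf b$ by $\sqrt{1+\theta}$ now gives, for $\theta\ge0$,

$$\mathbb E\left[\left(1+\frac{\theta}{1+\|\hat{\mathbf b}\|^2}\right)^{-\frac{m+1}2}\right]=f(0)\int_{\mathbb R^p}\bigl(1+\theta+\|\mathbf b\|^2\bigr)^{-\frac{m+1}2}d\mathbf b=(1+\theta)^{-\frac{m-p+1}2}. \tag{8}$$

The two ends of (8) also agree when $p=0$, since then $\hat{\mathbf b}=0$.

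By independence, the left side of (5) is a product of two expectations. Since $m-p\ge q$, the first satisfies

$$\mathbb E\,e^{-\alpha rX/2}\le(1+\alpha r)^{-q/2}.$$

For the second, put $\theta=\frac{q}{q+1}\cdot\frac{\beta}{r}$. The bound $e^{-z}\le(1+z)^{-1}$ with (8), followed by Bernoulli's inequality, gives

$$\mathbb E\exp\left\{-\frac{m+1}{2}\cdot\frac{\theta}{1+\|\hat{\mathbf b}\|^2}\right\}\le(1+\theta)^{-(q+1)/2}\le(1+\beta/r)^{-q/2}.$$

Finally, $(1+\alpha r)(1+\beta/r)\ge(1+\sqrt{\alpha\beta})^2$ for every $r>0$. ∎

### B. Proof of Theorem 1

Factor $t=as^2$, where $s=t/(1+\sqrt{t\mathcal L(t)})$. Then

$$s\ge1,\qquad a\ge1,\qquad a-1-\log a=2\mathcal L(s)=\Delta(t). \tag{9}$$

Indeed, $2(1-t^{-1/2})\le\log t\le t-1$ gives $(\sqrt t-1)^2\le t\mathcal L(t)\le(t-1)^2$, so $1\le s\le\sqrt t$. Expanding $(t/s-1)^2=t\mathcal L(t)$ gives $a-2/s=\log t-1$. Substituting $\log t=\log a+2\log s$ yields the identity in (9).

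Define $\lambda\ge1$ by $N=e^{q\mathcal L(\lambda)}$, and put $\mu=\lambda s$. The event in (4) is

$$\mathcal E=\{D(\hat{\mathbf x})\ge\nu a\mu^2\}.$$

We may assume that $\mathbb P[\mathcal E]>0$. For any integrable $Z$, Jensen's inequality gives $\mathbb E[e^Z]\ge\mathbb P[\mathcal E]\,e^{\mathbb E[Z\mid\mathcal E]}$, which is the standard bound

$$\mathbb P[\mathcal E]\le\mathbb E[e^Z]\;e^{-\mathbb E[Z\mid\mathcal E]}. \tag{10}$$

Let $j$ attain the minimum in (2), and put $\ell=m-d_j\ge q$. The estimate $\hat{\mathbf x}$ fits the data at least as well as the best point of $\mathcal V_j$. By (6), therefore, $R(\hat{\mathbf x})\le\nu W$ for a variable $W$ with $\ell W\sim\chi^2_\ell$.

*Case 1: $\mathbb E[W\mid\mathcal E]\ge a$.* Take $Z=(1-1/a)\ell W/2$. Then (10) and (9) give

$$\mathbb P[\mathcal E]\le a^{\ell/2}e^{-\ell(a-1)/2}=e^{-\ell\Delta(t)/2}\le e^{-q\Delta(t)/2}.$$

*Case 2: $\mathbb E[W\mid\mathcal E]<a$.* Take

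$$Z=-\frac q2\left(1-\frac1\mu\right)\left(\frac{R(\hat{\mathbf x})}{\nu a}+\frac{\nu a\mu^2}{D(\hat{\mathbf x})}\right).$$

Both terms in the last factor have mean at most 1 given $\mathcal E$, so $\mathbb E[Z\mid\mathcal E]\ge-q(1-1/\mu)$. Almost surely $\hat{\mathbf x}$ is one of the $N$ single-subspace minimizers. Summing (5) over them, with $\sqrt{\alpha\beta}=\mu-1$, gives $\mathbb E[e^Z]\le N\mu^{-q}$. By (10),

$$\mathbb P[\mathcal E]\le e^{q\mathcal L(\lambda)-q\mathcal L(\lambda s)}\le e^{-q\mathcal L(s)}=e^{-q\Delta(t)/2},$$

because $\mathcal L(\lambda s)-\mathcal L(\lambda)-\mathcal L(s)=(1-1/\lambda)(1-1/s)\ge0$. ∎

The excluded case $\nu=0$ means that $\sigma=0$ and $\mathbf x\in\mathcal U$. The threshold in (4) is then zero, and the correct conclusion is that $\hat{\mathbf x}=\mathbf x$ almost surely. This holds because, almost surely, $A$ is injective on each $\mathcal V_i$, and by (6) every subspace that misses $\mathbf x$ has positive residual.

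## III. Examples

This section compares Theorem 1 with the statement printed in [3]. None of it is needed for the proof. Note that $\Delta(t)>0$ for $t>1$, because the strict inequality $\log t<t-1$ gives $s>1$.

### A. Subspaces of Equal Dimension

The models treated in [3] are sparse vectors, vectors with few distinct values, discrete–continuous mixtures and finite sets. Each is a union of subspaces of one dimension, so (3) applies. For $\mathbf x\in\mathcal U$ and $\sigma>0$, the event in (4) is exactly the printed event, and the bound is half the printed bound $2e^{-(m-d)\Delta(t)/2}$.

### B. A Single Point

The definition in [3] is $\rho_{\mathcal U}(\mathbf x)=\operatorname{dist}(\mathbf x,\mathcal U)/n$, which divides the squared distance by $n^2$. Consider a general divisor $\kappa$. Take $n=2m$, $\sigma=0$ and $\mathcal U=\{\mathbf u\}$ with $\mathbf u\ne\mathbf x$. Then $\hat{\mathbf x}=\mathbf u$ and $C_{m,0,1}=1$, so the error event is certain whenever $t\le\kappa/m$.

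For fixed $t>1$, the claimed bound tends to zero as $m\to\infty$. It therefore fails whenever $\kappa\ge(1+\varepsilon)m$ for a fixed $\varepsilon>0$. This rules out both $\kappa=n^2$ and $\kappa=n$, and shows that the divisor $m$ in (3) is asymptotically the best possible.

### C. Subspaces of Unequal Dimension

The dimension factor in (2) is needed even when $\mathbf x\in\mathcal U$. Take $n>m=2d$, $\sigma=1$, $\mathbf x=0$ and $\mathcal U=\{0\}\cup\mathcal V$. Here $\mathcal V$ has dimension $d$ and squared distance $cm$ from the origin, for a fixed $c\in(0,1)$. Let $m\to\infty$.

After division by $m$, the squared residual at the origin tends to 1 in probability. By (6), the corresponding minimum over $\mathcal V$ tends to $(1+c)/2<1$. Thus $\hat{\mathbf x}\in\mathcal V$ with probability tending to one.

Let $B=1/(1+\|\hat{\mathbf b}\|^2)$ for the subspace $\mathcal V$. Differentiating (8) at $\theta=0$ gives

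$$\mathbb E B=\frac{d+1}{m+1},\qquad \mathbb E B^2=\frac{(d+1)(d+3)}{(m+1)(m+3)}.$$

Hence $B\to1/2$ in probability, and so

$$\sigma^2+\|\hat{\mathbf x}-\mathbf x\|^2/m\to2(1+c)\quad\text{in probability}.$$

Since $\rho_{\mathcal U}(\mathbf x)=0$ and $C_{m,d,2}\to2$, the printed event has probability tending to one for each $t\in(1,1+c)$, while the printed bound tends to zero. In Theorem 1, by contrast, $\nu=1+c$ and $\nu C_{m,d,2}\to2(1+c)$. The corrected threshold is asymptotically exact in this example.

## IV. Discussion

The proof is short because the position of a subspace affects (6) only through the scale $r$. The residual is proportional to $r$ and the reciprocal error to $1/r$, so their joint Laplace transform has a bound that is free of $r$. Model mismatch and affine offsets only change $r$, and a smaller dimension only improves the bound. None of them needs a separate argument.

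The proof also accounts for the constant $C_{m,d,N}$. The ratio $(m+1)/(m-d+1)$ is the ratio of the two exponents in (8), and the factor $\lambda^2$ pays for summing over $N$ subspaces.

Gaussianity enters only through Lemma 1 and the moment generating function of one residual. Analogues of these two estimates would extend the result to other matrix ensembles.
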